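# On the minimum cardinality of quadratically-constrained filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal cost of quadratically-constrained cardinality minimization for its motivating application, the design of sparse frequency-selective filters. For a multiband response with transition bands of half-width $\sigma$ and squared error $\gamma$, the least number of nonzero coefficients over filters of all lengths is shown to be $(\nu+o(1))\,\sigma^{-1}\log(\sigma/\gamma)$ as $\sigma\to0$ and $\sigma/\gamma\to\infty$. Here $\nu$ is the density of nonzero samples in the ideal impulse response. The formula holds for both least-squares and minimax error. In the least-squares case, it implies that optimizing the support gains nothing to leading order over windowing. In the minimax case, it identifies a further saving, which is an unbounded factor when the transition is sharp relative to the ripple. In addition, least-squares half-band filters are proved to be exactly optimal for every transition width.

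## 1 Introduction

The subject of this paper is the optimal cost of the problem
$$\min_{\mathbf x}\ C(\mathbf x)\qquad\text{s.t.}\qquad(\mathbf x-\mathbf c)^*\mathbf Q(\mathbf x-\mathbf c)\le\gamma_0, \tag{1.1}$$
where $C(\mathbf x)$ counts the nonzero components of $\mathbf x$. We take $\mathbf x$ to be the coefficient vector of a filter whose frequency response must approximate a desired response on a union of bands $\Omega$. The matrix $\mathbf Q$ is then the Toeplitz matrix whose symbol is the indicator of $\Omega$. Each nonzero coefficient, or tap, costs a multiplication. The basic question is how many taps can be saved by minimizing cardinality instead of length.

Earlier work approaches this question one instance at a time. Heuristics are given in [3] for minimax error and in [17] for quadratic error, and a branch-and-bound algorithm is given in [16]. Wei [15] bounds the optimal cost of (1.1) through continuous and diagonal relaxations. He proves guarantees for the latter when $\mathbf Q$ is well-conditioned or close to diagonal. Later algorithms approximate the cardinality within a factor proportional to the condition number [2], and no smaller power is possible under the Small-Set Expansion Hypothesis [7]. These guarantees say little about frequency-selective filters, since a transition band makes the condition number of $\mathbf Q$ exponential in the length [11].

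The minimum *length* of a filter is well understood, through Kaiser's formula [6] and the asymptotic analysis of Shen and Strang [10]. I am not aware of a corresponding formula for the minimum cardinality. Half-band and $q$th-band filters have periodic zeros [8], but this leaves open whether irregular and much longer supports do better. The closest lower bound is Nazarov's form of Turán's lemma [9], which limits the concentration of a sparse trigonometric polynomial on a small set. It has an unspecified constant in the exponent, so it bears on the order of magnitude of the cardinality but not on the fraction of taps saved. In the other direction, sparse trigonometric polynomials are known to outperform polynomials of bounded degree in the uniform norm [5, 13].

In this paper, the minimum cardinality is determined to leading order for every multiband response with constant gains and a common delay. Let $\sigma$ be half the transition width, $\gamma$ the permitted squared error, and $\nu$ the density of nonzero samples in the ideal impulse response. As $\sigma\to0$ and $\sigma/\gamma\to\infty$, the leading terms are as follows.

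| error | minimum length | minimum cardinality |
|---|---|---|
| least-squares | $\sigma^{-1}\log(\sigma/\gamma)$ | $\nu\,\sigma^{-1}\log(\sigma/\gamma)$ |
| minimax | $\sigma^{-1}\log(1/\gamma)$ | $\nu\,\sigma^{-1}\log(\sigma/\gamma)$ |

The last column is the main result. The middle column is essentially classical and is proved here in the joint limit that the comparison requires. For a zero-delay lowpass filter, $\nu=1-1/q$ if the cutoff is $\pi p/q$ in lowest terms, and $\nu=1$ if it is an irrational multiple of $\pi$. The least-squares saving is therefore governed by the arithmetic of the band edges. The main step is a lower bound that holds for all supports at once. It reduces an arbitrary filter to a few polynomials of degree $O(\log(\sigma/\gamma))$ and then counts the places where they can cancel.

Sect. 2 fixes the class of specifications and collects some tools. Least-squares error is treated in Sect. 3 and minimax error in Sect. 4. Sect. 5 gives non-asymptotic results for fractional-delay and half-band filters, and Sect. 6 concludes.

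### 1.1 Notation

A filter is a finitely supported complex sequence $\mathbf x=(x_n)_{n\in\mathbb Z}$, with response $X(\omega)=\sum_nx_ne^{-i\omega n}$. Its length is the size of the smallest interval of integers containing its support. The Paley–Wiener space $PW_\sigma$ consists of the functions $u(t)=\frac1{2\pi}\int\hat u(\xi)e^{i\xi t}d\xi$ with $\hat u\in L^2$ vanishing outside $[-\sigma,\sigma]$. These are the entire functions of exponential type at most $\sigma$ that are square-integrable on $\mathbb R$. The distance from $\phi$ to $2\pi\mathbb Z$ is written $\langle\phi\rangle$. Logarithms are natural.

## 2 Preliminaries

Sect. 2.1 defines the quantities to be determined, and Sect. 2.2 restates feasibility in the time domain. The density $\nu$ is computed in Sect. 2.3. Two known inequalities are recalled in Sect. 2.4.

### 2.1 Multiband specifications

The desired response $D$ is $2\pi$-periodic. On $[-\pi,\pi)$ it equals $e^{-i\tau\omega}$ times a step function, where $\tau\in\mathbb R$ is the delay. Its discontinuities $\theta_1,\dots,\theta_m$ on the circle are called edges, and we assume $m\ge1$. Integrating between consecutive edges gives the ideal impulse response
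$$d_n=\frac1{2\pi}\int_{-\pi}^{\pi}D(\omega)e^{i\omega n}d\omega=\frac1{n-\tau}\sum_{j=1}^ma_je^{i\theta_jn},\qquad n\ne\tau, \tag{2.1}$$
where $a_j=(D(\theta_j-)-D(\theta_j+))/(2\pi i)\ne0$.

The transition bands $[\theta_j-\sigma,\theta_j+\sigma]$ are assumed disjoint, and $\Omega$ is the rest of the circle. Define
$$e_2(\mathbf x)=\frac1{2\pi}\int_\Omega|X-D|^2d\omega,\qquad e_\infty(\mathbf x)=\sup_\Omega|X-D|^2 .$$
For $p\in\{2,\infty\}$, let $C_p$ be the least cardinality and $L_p$ the least length of a filter with $e_p(\mathbf x)\le\gamma$. Since $e_2\le e_\infty$, we have $C_2\le C_\infty$.

On any finite range of indices, $e_2(\mathbf x)\le\gamma$ is the constraint in (1.1), with $\mathbf c$ the least-squares filter and $\gamma_0=\gamma-e_2(\mathbf c)$. Thus $C_2$ is the optimal cost of (1.1) for all sufficiently large ranges, and a lower bound for every range. If $D(-\omega)=\overline{D(\omega)}$, taking the real part of $\mathbf x$ increases neither error, so the results also hold for real filters.

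Throughout, we put
$$\lambda=\log(\sigma/\gamma),\qquad\Lambda=\lambda/\sigma .$$
Unless stated otherwise, $D$ is fixed and asymptotic notation refers to $\sigma\to0$ and $\lambda\to\infty$, with no relation between the two rates.

### 2.2 Feasibility of a specified support

Call a sequence $\mathbf g\in\ell^2(\mathbb Z)$ *exact* if its response equals $D$ almost everywhere on $\Omega$. The response is free in the transition bands, so the exact sequences are $g_n=d_n+\sum_je^{i\theta_jn}u_j(n)$ with $u_j\in PW_\sigma$. By (2.1),
$$g_n=\sum_{j=1}^me^{i\theta_jn}\Big(\frac{a_j}{n-\tau}+u_j(n)\Big),\qquad n\ne\tau. \tag{2.2}$$

**Lemma 2.1.** *For finite $S\subset\mathbb Z$, the minimum of $e_2(\mathbf x)$ over filters supported in $S$ equals the minimum of $\sum_{n\notin S}|g_n|^2$ over exact sequences.*

*Proof.* Given $\mathbf x$, let $\mathbf g$ have response $D$ on $\Omega$ and $X$ elsewhere. Parseval's identity gives $\sum_{n\notin S}|g_n|^2\le\|\mathbf g-\mathbf x\|^2=e_2(\mathbf x)$. Conversely, the restriction $\mathbf x$ of an exact $\mathbf g$ to $S$ satisfies $e_2(\mathbf x)\le\sum_{n\notin S}|g_n|^2$. ∎

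### 2.3 Zeros of the ideal impulse response

The next lemma says that an exponential sum is rarely small, uniformly in its coefficients. The use of Szemerédi's theorem for statements of this kind is familiar from extensions of the Skolem–Mahler–Lech theorem [4].

**Lemma 2.2.** *Suppose that $(\psi_j-\psi_k)/2\pi$ is irrational for $1\le j<k\le m$. For every $\epsilon>0$ there are $\eta>0$ and $\ell$ with the following property. If $|\phi_j-\psi_j|\le\eta$ for all $j$, $\mathbf b\in\mathbb C^m$ is a unit vector, and $I$ is an interval of integers, then*
$$\#\Big\{n\in I:\Big|\sum_jb_je^{i\phi_jn}\Big|\le\eta\Big\}\le\epsilon|I|+\ell .$$

*Proof.* By Szemerédi's theorem [12], there is $\ell$ such that any set of more than $\epsilon\ell$ out of $\ell$ consecutive integers contains a progression $n_0+st$, $0\le s<m$, with $1\le t\le\ell$. The values of the sum on this progression are obtained by applying the Vandermonde matrix $(e^{i\phi_jts})_{s,j}$ to the unit vector $(b_je^{i\phi_jn_0})_j$.

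At $\phi=\psi$ this matrix is invertible for every $t$. Its least singular value therefore exceeds some $c>0$ for all $t\le\ell$ and all $\phi$ near $\psi$. If $\eta<c/\sqrt m$ is small enough, the set being counted contains no such progression. Splitting $I$ into blocks of length $\ell$ completes the proof. ∎

Let $q$ be the least positive integer such that $q(\theta_j-\theta_k)\in2\pi\mathbb Z$ whenever $(\theta_j-\theta_k)/2\pi$ is rational. Group the edges into classes $E_h$ according to the value $\psi_h$ of $q\theta_j$ modulo $2\pi$. The $\psi_h$ satisfy the hypothesis of Lemma 2.2. For $0\le r<q$,
$$\sum_ja_je^{i\theta_j(qk+r)}=\sum_hA_{h,r}e^{i\psi_hk},\qquad A_{h,r}=\sum_{j\in E_h}a_je^{i\theta_jr}. \tag{2.3}$$

Call the residue $r$ *active* if some $A_{h,r}$ is nonzero. On an inactive residue class, $d_n=0$ for $n\ne\tau$. On an active class, the zeros of $d_n$ have density zero by Lemma 2.2. Hence $\{n:d_n\ne0\}$ has density
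$$\nu=\frac{\#\{\text{active residues}\}}q .$$
Since the edges are distinct, $\nu>0$.

### 2.4 Two inequalities for trigonometric polynomials

The first is the sharp Remez inequality of Tikhonov and Yuditskii [14, Theorem 1.2]. Let $p$ be a polynomial of degree at most $R$ with $|p|\le1$ on the unit circle outside a set of angular measure $s<2\pi$. Then
$$\max_{|z|=1}|p(z)|\le\mathcal T_R(\sec(s/4))\le\exp\big(R\tan(s/4)\big). \tag{2.4}$$
Here $\mathcal T_R$ is the Chebyshev polynomial. The second inequality follows from $\log(\sec v+\tan v)\le\tan v$.

The second is due to DeVore and Temlyakov [5]; a constructive version is stated in [13, Theorem 2.3]. Let $\mathbf g$ be supported in $[-N,N]$, with response $G$, and let $1\le k\le N$. Then some filter $\mathbf x$ with at most $4k$ taps satisfies
$$\sup_\omega|X-G|\le c_0\sqrt{\frac{\log(1+N/k)}k}\ \sum_n|g_n|, \tag{2.5}$$
where $c_0$ is absolute. The factor 4 comes from applying the real statement to the real and imaginary parts of $G$.

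## 3 Least-squares error

This section proves the following theorem. The upper bounds are obtained in Sect. 3.1 and the lower bounds in Sect. 3.2. For lowpass filters, Sect. 3.3 gives a lower bound that is uniform in the cutoff and the delay.

**Theorem 3.1.** *For every multiband response $D$, as $\sigma\to0$ and $\sigma/\gamma\to\infty$,*
$$C_2=(\nu+o(1))\,\frac{\log(\sigma/\gamma)}\sigma,\qquad L_2=(1+o(1))\,\frac{\log(\sigma/\gamma)}\sigma .$$

Thus the fraction of taps that can be saved is $1-\nu$, the fraction already zero in the ideal response. Error weights bounded above and away from zero change $\gamma$ by at most a constant factor and do not affect the conclusion.

### 3.1 Windowed designs

For $\beta\ge1$, we use the transform of Kaiser's window [6],
$$w(t)=\frac\beta{\sinh\beta}\,\frac{\sin\sqrt{\sigma^2t^2-\beta^2}}{\sqrt{\sigma^2t^2-\beta^2}} .$$
This is an even entire function of type $\sigma$, bounded on $\mathbb R$, with $w(0)=1$. The function $(w(t)-1)/t$ therefore belongs to $PW_\sigma$ and vanishes at $0$. It follows that $g_n=d_nw(n-\tau)$ is exact.

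Put $W=\beta/\sigma$ and $B_k=\{n:2^kW<|n-\tau|\le2^{k+1}W\}$ for $k\ge0$. On $B_k$ we have $|w(n-\tau)|=O(\beta e^{-\beta}2^{-k})$ and $|d_n|=O(2^{-k}/W)$. Since $|B_k|=O(2^kW)$,
$$\sum_{n\in B_k}|g_n|=O(\beta e^{-\beta}2^{-k}),\qquad\sum_{n\in B_k}|g_n|^2=O(\sigma\beta e^{-2\beta}8^{-k}). \tag{3.1}$$
Let $\mathbf x^0$ be the restriction of $\mathbf g$ to $|n-\tau|\le W$. Its length is at most $2W+1$, and
$$C(\mathbf x^0)\le2\nu W+O(1),\qquad e_2(\mathbf x^0)=O(\sigma\beta e^{-2\beta}),\qquad e_\infty(\mathbf x^0)=O(\beta^2e^{-2\beta}). \tag{3.2}$$

Choose
$$\beta=\lambda/2+2\log\lambda . \tag{3.3}$$
Then $e_2(\mathbf x^0)=O(\gamma\lambda^{-3})$ and $2W=(1+o(1))\Lambda$. This proves both upper bounds in Theorem 3.1.

### 3.2 A lower bound for arbitrary supports

The following proposition shows that a feasible support must contain almost all points at which certain constant-coefficient exponential sums are not small. These sums live on few intervals, of total length at least about $\Lambda$.

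**Proposition 3.2.** *Given $m$, $a>0$ and $\epsilon,\eta\in(0,1)$, there is $K$ such that the following holds when $\sigma\le1/K$ and $\sigma/\gamma\ge K$. Let $\mathbf g$ have the form (2.2), with arbitrary $\theta_j$ and $\tau$ and with $\max_j|a_j|\ge a$. Let $S$ be a finite set with $\sum_{n\notin S}|g_n|^2\le\gamma$. Then there are frequencies $\phi_j$ with $|\phi_j-\theta_j|\le2\sigma$, intervals of integers $I_1,\dots,I_M$, and unit vectors $\mathbf b^1,\dots,\mathbf b^M$ such that*
$$M\le K\sigma\Lambda,\qquad\sum_l|I_l|\ge(1-\epsilon)\Lambda, \tag{3.4}$$
$$|S|\ge\sum_l\#\Big\{n\in I_l:\Big|\sum_jb^l_je^{i\phi_jn}\Big|>\eta\Big\}-\epsilon\Lambda. \tag{3.5}$$

The proof begins with an averaged periodization, a device used for uncertainty principles by Nazarov [9]. Here the period is fixed and the frequency offset is averaged, as in the Zak transform.

*Proof.* Assume $|a_1|\ge a$. Implied constants depend only on $m,a,\epsilon,\eta$. Fix $B\ge2$ such that $\tan v\le(1+\epsilon/4)v$ for $0\le v\le\pi/(2B)$, and put $P=\lceil B\Lambda\rceil$. For large $K$ we have $\pi/P\le\sigma$.

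*Step 1: periodization.* The functions
$$y_j(t)=\sin\frac{\pi(t-\tau)}P\,\Big(\frac{a_j}{t-\tau}+u_j(t)\Big)$$
belong to $PW_{\sigma+\pi/P}$. They satisfy $y_j(\tau)=\pi a_j/P$ and $y_j(\tau+kP)=0$ for integers $k\ne0$. Define the finite sums
$$Y_j(t;\alpha)=\frac1P\sum_{\xi\in\alpha-\theta_j+(2\pi/P)\mathbb Z}\hat y_j(\xi)e^{i\xi t}.$$
As a function of $\alpha$, $Y_j(t;\alpha)$ has period $2\pi/P$ and is square-integrable over a period. Unfolding the sum gives its Fourier coefficients:
$$\frac P{2\pi}\int_0^{2\pi/P}Y_j(t;\alpha)e^{ikP\alpha}d\alpha=e^{ikP\theta_j}y_j(t+kP). \tag{3.6}$$
Taking $t=\tau$ shows that $Y_1(\tau;\alpha)=\pi a_1/P$ for almost every $\alpha$.

Let $Z$ be the set of $n\in\{0,\dots,P-1\}$ that are not congruent modulo $P$ to an element of $S\cup\{\tau\}$. At most $|S|+1$ residues lie outside $Z$. Put $F(n;\alpha)=\sum_je^{i\theta_jn}Y_j(n;\alpha)$. For $n\in Z$, (3.6) shows that the Fourier coefficients of $F(n;\cdot)$ are
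$$g_{n+kP}\,\sin\frac{\pi(n+kP-\tau)}P,\qquad k\in\mathbb Z .$$
By Parseval's identity, the mean over $\alpha$ of $\sum_{n\in Z}|F(n;\alpha)|^2$ is at most $\gamma$. We may therefore fix $\alpha$, and drop it from the notation, so that
$$Y_1(\tau)=\pi a_1/P,\qquad\sum_{n\in Z}|F(n)|^2\le\gamma. \tag{3.7}$$

Factoring out the lowest frequency gives $Y_j(t)=e^{i\xi_jt}p_j(t)$. Here $|\xi_j|\le2\sigma$, and $p_j$ is a polynomial in $e^{2\pi it/P}$ of degree at most
$$R=\lfloor\sigma P/\pi\rfloor+1=O(\lambda).$$
With $\phi_j=\theta_j+\xi_j$ we have $F(n)=\sum_jp_j(n)e^{i\phi_jn}$. Write $\mathbf p=(p_1,\dots,p_m)$.

*Step 2: the set where $\mathbf p$ is large.* Put $T=\sqrt{\sigma\gamma}$ and $\mathcal A=\{t\in[0,P):\|\mathbf p(t)\|>T\}$. We claim that its measure satisfies
$$|\mathcal A|\ge(1-\epsilon/2)\Lambda. \tag{3.8}$$
We may assume $|\mathcal A|\le\Lambda$. Apply (2.4) to $p_1/T$ with $s=2\pi|\mathcal A|/P$, and use (3.7):
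$$\log\frac{\pi a}{PT}\le R\tan\frac{\pi|\mathcal A|}{2P}\le\Big(1+\frac\epsilon4\Big)\Big(1+\frac\pi{\sigma P}\Big)\frac{\sigma|\mathcal A|}2 .$$
We have $PT=\sigma Pe^{-\lambda/2}$ and $B\lambda\le\sigma P\le B\lambda+1$. The left-hand side is thus $\lambda/2-O(\log\lambda)$, and (3.8) follows for large $K$.

*Step 3: freezing the direction of $\mathbf p$.* Let $H=\lceil4m^2/\eta^2\rceil$. Consider the functions
$$\|\mathbf p\|^2-T^2,\qquad\operatorname{Re}(p_j\bar p_k)-s\|\mathbf p\|^2,\qquad\operatorname{Im}(p_j\bar p_k)-s\|\mathbf p\|^2,$$
for all $j,k$ and all multiples $s$ of $1/H$ in $[-1,1]$. Each is a real trigonometric polynomial of degree at most $R$. It either vanishes identically or has at most $2R$ zeros in $[0,P)$. Cut $(0,P)$ at the zeros of those that do not vanish identically.

This produces $O(\lambda)$ open intervals, each contained in $\mathcal A$ or disjoint from it. Let $I_1,\dots,I_M$ be the sets of integers in the intervals contained in $\mathcal A$. Then $M=O(\sigma\Lambda)$ and $\sum_l|I_l|\ge|\mathcal A|-M$. Together with (3.8), this gives (3.4) for large $K$.

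On each of these intervals, the real and imaginary parts of every entry of $\mathbf p\mathbf p^*/\|\mathbf p\|^2$ are either constant or avoid all multiples of $1/H$. They therefore vary by at most $1/H$. Let $\mathbf b^l$ be the value of $\mathbf p/\|\mathbf p\|$ at any point of the $l$th interval. For $n\in I_l$,
$$\Bigg|\frac{|F(n)|^2}{\|\mathbf p(n)\|^2}-\Big|\sum_jb_j^le^{i\phi_jn}\Big|^2\Bigg|\le\frac{2m^2}H\le\frac{\eta^2}2 .$$
Every integer counted in (3.5) thus has $|F(n)|^2\ge\eta^2T^2/2$. By (3.7), at most $2\gamma/(\eta^2T^2)=2\Lambda/(\eta^2\lambda)$ of them lie in $Z$. At most $|S|+1$ lie outside $Z$. This proves (3.5) for large $K$. ∎

*Proof of Theorem 3.1.* Only the lower bounds remain. Let $e_2(\mathbf x)\le\gamma$, let $S$ be the support of $\mathbf x$, and take $\mathbf g$ from Lemma 2.1. Fix an active residue $r$ and put $S_r=\{k:qk+r\in S\}$.

By (2.3), the sequence $k\mapsto g_{qk+r}$ has the form (2.2) with edges $\psi_h$, coefficients $A_{h,r}/q$, delay $(\tau-r)/q$ and half-width $q\sigma$. Its energy outside $S_r$ is at most $\gamma$. The corresponding value of $\Lambda$ is
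$$\Lambda'=\frac{\log(q\sigma/\gamma)}{q\sigma}\ge\frac\Lambda q .$$

Given $\epsilon$, take $\eta$ and $\ell$ from Lemma 2.2 for the frequencies $\psi_h$. Then take $K$ from Proposition 3.2. When $\sigma$ is small and $\lambda$ is large, both results apply and give
$$|S_r|\ge(1-\epsilon)\sum_l|I_l|-\ell M-\epsilon\Lambda'\ge(1-3\epsilon-K\ell q\sigma)\Lambda' .$$
Hence $|S_r|\ge(1-o(1))\Lambda/q$, uniformly over feasible filters. Summing over the $\nu q$ active residues gives the bound on $C_2$. A filter of length $L$ has $|S_r|\le L/q+1$, which gives the bound on $L_2$. ∎

### 3.3 The lowpass case

For the lowpass response with cutoff $\omega_c\in(0,\pi)$,
$$d_n=\frac{\sin(\omega_c(n-\tau))}{\pi(n-\tau)} .$$
Hence $\nu=1-1/q$ if $\omega_c=\pi p/q$ in lowest terms and $p\tau\in\mathbb Z$, and $\nu=1$ otherwise. A specification fixes $\omega_c$ only to within about $\sigma$, so a version of the lower bound at that resolution is also of interest.

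**Theorem 3.3.** *For every integer $q\ge2$ and $\epsilon>0$ there is $K$ such that, for every cutoff and every delay,*
$$C_2\ge\Big(1-\frac1q-\epsilon\Big)\frac{\log(\sigma/\gamma)}\sigma$$
*whenever $\sigma/\gamma\ge K$ and $|\sin(t\omega_c)|\ge K\sigma$ for $t=1,\dots,q-1$.*

The upper bound on $L_2$ in Sect. 3.1 is also uniform in $\omega_c$ and $\tau$. The case $q=2$ therefore shows that at most about half the taps can be saved when both bands are much wider than the transition. Larger $q$ shows that saving any fixed fraction requires the cutoff to lie within $O(\sigma)$ of one of finitely many rational multiples of $\pi$.

The proof replaces Lemma 2.2 with the following count.

**Lemma 3.4.** *Let $\eta=1/(40q)$ and $\phi=\phi_1-\phi_2$. Suppose $\langle t\phi\rangle\ge\kappa>0$ for $t=1,\dots,q-1$. For every unit vector $\mathbf b\in\mathbb C^2$ and interval of integers $I$,*
$$\#\{n\in I:|b_1e^{i\phi_1n}+b_2e^{i\phi_2n}|\le\eta\}\le|I|/q+1+1/\kappa .$$

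*Proof.* Call this set $U$ and assume it is nonempty. Then $|b_1|$ and $|b_2|$ differ by at most $\eta$, so $|b_1|\ge1/2$. For $n,n'\in U$ we obtain $|e^{i\phi n}-e^{i\phi n'}|\le4\eta$, and hence $\langle\phi(n-n')\rangle\le2\pi\eta$. In particular, the angles $\phi n$, $n\in U$, lie in an arc of length $4\pi\eta$.

If all gaps in $U$ are at least $q$, then $|U|\le|I|/q+1$. Otherwise $s=\langle t\phi\rangle\in[\kappa,2\pi\eta]$ for some $t<q$. Along each residue class modulo $t$ in $I$, the angle advances in steps of size $s$. It passes the arc at most $s|I|/(2\pi t)+2$ times, and each passage contains at most $6\pi\eta/s$ points. Summing over the $t$ classes,
$$|U|\le3\eta|I|+12\pi\eta q/\kappa\le|I|/q+1/\kappa .\qquad∎$$

*Proof of Theorem 3.3.* Assume $\epsilon<1$. Apply Proposition 3.2 with $m=2$, $a=1/(2\pi)$, accuracy $\epsilon/3$ and $\eta=1/(40q)$, and call its constant $K_1$. Let $K\ge\max(K_1,4q)$. The hypothesis implies $\sigma\le1/K$.

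Since $\phi_1-\phi_2$ is within $4\sigma$ of $2\omega_c$, for $1\le t<q$ we have
$$\langle t(\phi_1-\phi_2)\rangle\ge2|\sin(t\omega_c)|-4q\sigma\ge K\sigma .$$
Lemma 3.4, (3.4) and (3.5) then give, for every feasible support $S$,
$$|S|\ge\Big(1-\frac1q-\frac{2\epsilon}3\Big)\Lambda-K_1\sigma\Lambda\cdot\frac2{K\sigma}.$$
It suffices to require also $K\ge6K_1/\epsilon$. ∎

## 4 Minimax error

We now bound the error at every frequency in $\Omega$. This makes the shortest filter longer, but to leading order it costs no additional taps.

**Theorem 4.1.** *For every multiband response $D$, as $\sigma\to0$ and $\sigma/\gamma\to\infty$,*
$$C_\infty=(\nu+o(1))\,\frac{\log(\sigma/\gamma)}\sigma. \tag{4.1}$$
*Moreover, as $\sigma\to0$ and $\gamma\to0$ in any manner,*
$$L_\infty=(1+o(1))\,\frac{\log(1/\gamma)}\sigma,\qquad\frac{C_\infty}{L_\infty}=\nu\max\Big\{0,\,1-\frac{\log(1/\sigma)}{\log(1/\gamma)}\Big\}+o(1). \tag{4.2}$$

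In the units of Kaiser's formula, let $\Delta=2\sigma$ be the transition width and $A=-10\log_{10}\gamma$ the attenuation in decibels. The leading terms are
$$L_\infty\approx\frac A{2.17\,\Delta},\qquad C_\infty\approx\nu\,\frac{A-10\log_{10}(1/\Delta)}{2.17\,\Delta}.$$
For example, suppose $\nu=1$. If the ripple $\sqrt\gamma$ equals $\sigma$, then asymptotically half of the taps of the shortest filter are necessary and sufficient. If the ripple equals $\sqrt\sigma$, a vanishing fraction suffices.

### 4.1 Minimum cardinality

*Proof of (4.1).* The lower bound follows from $C_\infty\ge C_2$ and Theorem 3.1. For the upper bound, take $\mathbf g$ and $\mathbf x^0$ from Sect. 3.1 with $\beta$ as in (3.3). We approximate each discarded block $B_k$ sparsely.

Let $m_k=\lfloor2^{-k/2}/\sigma\rfloor$. If $m_k\ge1$, apply (2.5) to the restriction of $\mathbf g$ to $B_k$, using at most $4m_k$ taps. The ratio of the largest index to $m_k$ is $O(\beta2^{3k/2})$. By (3.1), the uniform error is
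$$O\Big(\sqrt\sigma\,2^{-3k/4}\sqrt{1+k+\log\beta}\ \beta e^{-\beta}\Big).$$
If $m_k=0$, omit the block. The same bound holds because then $\sqrt\sigma\,2^{k/4}>1$.

Add these approximations to $\mathbf x^0$. The resulting filter has at most $2\nu W+O(1/\sigma)=(\nu+o(1))\Lambda$ taps. Since $\mathbf g$ is exact, summing the errors over $k$ gives
$$e_\infty=O(\sigma\beta^3e^{-2\beta})=O(\gamma/\lambda),$$
which is at most $\gamma$ for large $\lambda$. ∎

### 4.2 Minimum length

*Proof of (4.2).* The upper bound on $L_\infty$ follows from (3.2) with $\beta=\frac12\log(1/\gamma)+2\log\log(1/\gamma)$.

For the lower bound, let $\mathbf x$ have length $L$ and ripple at most $\delta=\sqrt\gamma$. Fix an integer $k\ge1$, put $s=\sigma/k$, and define
$$\Phi(\omega)=e^{i\tau s}X(\omega+s)-X(\omega).$$
The corresponding difference of $D$ vanishes when $[\omega,\omega+s]$ contains no edge. Hence $|\Phi|\le2\delta$ outside the arcs of radius $\sigma+s$ about the edges. Telescoping over the $4k$ steps from $\theta_1-2\sigma$ to $\theta_1+2\sigma$ gives $\max|\Phi|\ge(2\pi|a_1|-2\delta)/(4k)$.

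Write $\max|\Phi|=2\delta e^h$, so that $h\ge\log(1/\delta)-O(1)$. For small $\delta$, the maximum is attained at a point $\omega^*$ in one of the arcs. On the other arcs, $|\cos((\omega-\omega^*)/2)|\le e^{-c}$ for small $\sigma$, where $c>0$ depends only on the edges.

Multiply $\Phi$ by $\big((1+e^{-i(\omega-\omega^*)})/2\big)^{\lceil h/c\rceil}$. Up to a unimodular factor, the product is a polynomial in $e^{-i\omega}$ of degree at most $L+h/c$. Its modulus is $2\delta e^h$ at $\omega^*$ and at most $2\delta$ outside a single arc of length $2(\sigma+s)$. By (2.4),
$$h\le(L+h/c)\tan\frac{\sigma+s}2 .$$
Thus $L\ge(1-o(1))\log(1/\gamma)/(\sigma(1+1/k))$. Since $k$ is arbitrary, the formula for $L_\infty$ follows.

For the ratio, pass to subsequences on which $\sigma/\gamma$ either tends to infinity or is bounded. In the first case use (4.1). In the second, (4.1) and monotonicity in $\gamma$ give $C_\infty=O(1/\sigma)=o(L_\infty)$, and the maximum in (4.2) also tends to zero. ∎

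## 5 Exactly solvable cases

For a single edge, no limit is needed. Consider the fractional delay $D(\omega)=e^{-i\tau\omega}$ on $[-\pi,\pi)$, with $\tau\notin\mathbb Z$ and any $0<\sigma<\pi$. This case is treated in Sect. 5.1 and applied to half-band filters in Sect. 5.2.

### 5.1 Fractional delay

**Theorem 5.1.** *For a fractional delay, the least-squares filter on the $k+1$ integers nearest to $\tau$ has error no greater than that of any filter with $k$ taps. Consequently $L_2-1\le C_2\le L_2$ for all $\sigma$ and $\gamma$. If $\tau=1/2$ and $k$ is even, the $k$ nearest integers are an optimal support of size $k$.*

For a set of nodes $\mathcal N\subset\mathbb R\setminus\{0\}$, define
$$J(\mathcal N)=\inf_{u\in PW_\sigma}\sum_{t\in\mathcal N}\Big|\frac1t+u(t)\Big|^2 .$$
By Lemma 2.1, the least error on a support $S$ is $|a_1|^2J((\mathbb Z\setminus S)-\tau)$.

We use the following sampling inequality. If $\mathcal N$ is a translate of $\mathbb Z$ with a finite block removed, then
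$$\sum_{t\in\mathcal N}|u(t)|^2\ge c\|u\|_{L^2}^2,\qquad u\in PW_\sigma, \tag{5.1}$$
where $c>0$ depends only on $\sigma$ and the size of the block. Indeed, the sum over the whole translate equals $\|u\|^2_{L^2}$. The sum over the block is a form of finite rank, so it attains its maximum on the unit sphere. This maximum is less than one because a nonzero trigonometric polynomial cannot vanish on an arc.

Let $\mathcal N_k=\{\pm(\frac{k+1}2+j):j=0,1,\dots\}$, and put $J_k(s)=J(\mathcal N_k-s)$ for $|s|<(k+1)/2$. These node sets correspond to $k$ consecutive taps whose midpoint is offset by $s$ from the delay.

**Lemma 5.2.** *The function $J_k(s)$ is even and nondecreasing in $|s|$.*

*Proof.* We have $J_k(s)=\inf_u\sum_{t\in\mathcal N_k}|(t-s)^{-1}+u(t)|^2$. Odd and even parts are orthogonal on $\mathcal N_k$. Hence $J_k(s)=G_1(s)+s^2G_0(s)$, where
$$G_j(s)=\min_V\sum_{t\in\mathcal N_k}\Big|\frac{t^jV(t^2)}{t^2-s^2}\Big|^2 .$$
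Here $V$ ranges over entire functions with $V(s^2)=1$ such that $V(t^2)$ has type at most $\sigma$ and $t^jV(t^2)/(1+t^2)\in L^2(\mathbb R)$. The minima are attained by (5.1).

Let $V$ be a minimizer, and suppose $V(\zeta)=0$ with $\operatorname{Re}\zeta<s^2$. Multiplying $V(y)$ by $(s^2-\zeta)/(y-\zeta)$ preserves admissibility and decreases every nonzero term. Some term is nonzero, by (5.1) applied to $V(t^2)/(t^2-\zeta)$. This contradiction shows that all zeros have $\operatorname{Re}\zeta\ge s^2$.

Since $V$ has order at most $1/2$, Hadamard's theorem gives $V(y)=\prod_\zeta(\zeta-y)/(\zeta-s^2)$. Therefore $|V(s_0^2)|\ge1$ for $|s_0|\le|s|$. The function $V/V(s_0^2)$ is admissible at $s_0$ and makes no term larger. Thus $G_j(s_0)\le G_j(s)$. ∎

The next proof moves a block of zeros relative to the others. Abreu and Speckbacher [1] use perturbations of this kind for the continuous concentration problem of Donoho and Stark. The removal of nonreal zeros is Markov's correction argument, as in [14].

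**Lemma 5.3.** *If $|S|=k$, then $J((\mathbb Z\setminus S)-\tau)\ge J_k(0)$.*

*Proof.* Consider node sequences $(t_i)_{i\in\mathbb Z}$ with $t_0<0<t_1$ and $t_{i+1}-t_i=1+h_i$, where
$$h_i\ge0,\qquad\sum_ih_i=k,\qquad h_i=0\ \text{ for }|i|>N .$$
For a fixed large $N$, this family contains $(\mathbb Z\setminus S)-\tau$. Minimize $\sum_i|1/t_i+u(t_i)|^2$ jointly over the family and over $u\in PW_\sigma$.

A minimizer exists. The two tails of the nodes lie on one translate of $\mathbb Z$, so (5.1) bounds $\|u\|_{L^2}$ along a minimizing sequence. The functions $u$ are then uniformly bounded on $\mathbb R$, which keeps $t_0$ and $t_1$ away from zero. Along a subsequence, the nodes converge and $u$ converges weakly and locally uniformly. Fatou's lemma shows that the limit is a minimizer.

We may take $u$ real on $\mathbb R$. Put $w(t)=1+tu(t)$, so that the minimum is $J^*=\sum_iw(t_i)^2/t_i^2$. Infinitely many terms are nonzero, since otherwise $w(t)/(t-t_i)$ would violate (5.1) for some $i$. Let $\mu_i=w(t_i)^2/(t_i^2J^*)$, so that $\sum_i\mu_i=1$.

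All zeros of $w$ are real. For a nonreal zero $z$, multiplying $w$ by $1-\epsilon t^2/((t-z)(t-\bar z))$ with small $\epsilon>0$ would lower the cost.

Replacing the nodes by $t_i-\epsilon$ and $w$ by $w(t+\epsilon)/w(\epsilon)$ is admissible for small $\epsilon$ of either sign. Setting the derivative of the cost to zero gives
$$w'(0)=\sum_i\mu_i/t_i. \tag{5.2}$$

Suppose $h_j>0$ for some $j\ge1$. Write $w(t)=v(t)\prod_z(1-t/z)$, where the product runs over the zeros in $(0,t_j]$ with multiplicity. Move these zeros and the nodes $t_1,\dots,t_j$ to the right by a small $\epsilon>0$, keeping $v$ fixed. The new nodes belong to the family. At each unmoved node, every factor $|1-t/z|$ strictly decreases.

If $\mu_1=\dots=\mu_j=0$, then at least one zero is moved and the moved terms remain zero. The cost strictly decreases, a contradiction.

Otherwise, consider a moved node with $\mu_i>0$. The logarithmic derivative of its term at $\epsilon=0$ is
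$$2\Big(\frac{v'(t_i)}{v(t_i)}-\sum_z\frac1z-\frac1{t_i}\Big)\le2\Big(w'(0)-\frac1{t_i}\Big).$$
The inequality holds because $v$ is of exponential type with only real zeros, none in $[0,t_j]$. By Hadamard's theorem, $v'/v$ is nonincreasing on that interval. Using (5.2), the sum of the moved terms has derivative at most
$$2J^*\sum_{1\le i\le j}\ \sum_{l\notin[1,j]}\mu_i\mu_l\Big(\frac1{t_l}-\frac1{t_i}\Big)<0 .$$
This is again a contradiction.

Hence $h_j=0$ for $j\ge1$, and by reflection also for $j\le-1$. The minimizing nodes are therefore $\mathcal N_k-s$ for some $s$, and $J^*\ge J_k(0)$ by Lemma 5.2. ∎

*Proof of Theorem 5.1.* The $k+1$ nearest integers give the nodes $\mathcal N_{k+1}-s$ with $|s|\le1/2$. By Lemma 5.2 and the inclusion $\mathcal N_{k+1}-\frac12\subset\mathcal N_k$,
$$J_{k+1}(s)\le J_{k+1}(1/2)\le J_k(0).$$
Lemma 5.3 now gives the first assertion. If $\tau=1/2$ and $k$ is even, the $k$ nearest integers give the nodes $\mathcal N_k$ and attain the bound in Lemma 5.3. ∎

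### 5.2 Half-band filters

**Corollary 5.4.** *Let $D$ be the lowpass response with cutoff $\pi/2$ and zero delay, and let $0<\sigma<\pi/2$. The least-squares filter on $\{0,\pm1,\pm3,\dots,\pm(2k-1)\}$ minimizes $e_2$ among all filters with at most $2k+1$ taps, of any length.*

*Proof.* Split $X=X_e+X_o$ into the contributions of even and odd indices, and write $D=\frac12+D_o$. The set $\Omega$ is invariant under a shift by $\pi$. This shift preserves $X_e-\frac12$ and negates $X_o-D_o$. Hence, in the norm of $L^2(\Omega,d\omega/2\pi)$,
$$e_2(\mathbf x)=\|X_e-\tfrac12\|^2+\|X_o-D_o\|^2 .$$
After the substitution $\omega'=2\omega$, the second term is one quarter of the error of the filter $(2x_{2l-1})_l$ for delay $1/2$ and half-width $2\sigma$. The stated filter makes the first term zero. By Theorem 5.1, it minimizes the second among filters with at most $2k$ odd taps.

A competitor with a nonzero even tap has at most $2k$ odd taps and so cannot do better. A competitor without one has error at least $\|\frac12\|^2=\|D_o\|^2$, which the single tap $x_0=\frac12$ already achieves. ∎

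## 6 Conclusion and future work

The optimal cost of (1.1) was determined to leading order for multiband filters with narrow transition bands. Under least-squares error, a windowed ideal response is asymptotically optimal among all supports. Under minimax error, the same number of taps suffices, although the shortest filter can be longer by an unbounded factor. Fractional-delay and half-band filters were solved to within one tap and exactly, respectively.

The rates of convergence in Theorems 3.1 and 4.1 have not been quantified. Lower-order savings may be significant at moderate accuracy, where the instance-wise bounds of [15, 16] remain relevant. Outside the cases of Sect. 5, the exact constant for fixed $\sigma$ and $\gamma\to0$ is open. The results count the taps of a single filter, and it would be of interest to extend them to cascades and to two-dimensional filters.
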